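\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\SC}{\mathrm{SC}}

\title{A Short Proof of the Sample Complexity of Approximate\\
Top-$m$ Arm Identification with Heterogeneous Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhou and Tian on the worst-case
sample complexity of $(\epsilon,\delta)$ top-$m$ arm identification with known
variance proxies $\sigma_1^2,\ldots,\sigma_n^2$. Their three-term expression
agrees, up to universal constants, with the single sum
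\[
\sum_{i=1}^n\frac{\sigma_i^2}{\epsilon^2}
\ln\frac{\min\{m,\,V/\sigma_i^2\}}{\delta},
\qquad V=\sum_{j=1}^n\sigma_j^2,
\]
and we prove both bounds for this sum. The upper bound comes from a greedy
algorithm that always works on the arm with the largest lower confidence
bound. The lower bound comes from averaging one change-of-measure inequality
over one prior. Neither median elimination nor duality is used.
\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, an agent learns about $n$ unknown mean
rewards by sampling one arm at a time. The $(\epsilon,\delta)$ top-$m$ arm
identification problem asks for $m$ arms none of which falls more than
$\epsilon$ below the $m$-th largest mean, and allows failure with probability
$\delta$. When the arms share a variance proxy $\sigma^2$, the worst-case cost
is of order $n\sigma^2\epsilon^{-2}\ln(m/\delta)$. \citet{zhou2022} determined
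the cost for arbitrary known variance proxies, and found that the factor
$\ln m$ fades as the variances spread out.

Their answer has three terms, defined through a dyadic grouping of the
variances, and their proof follows this structure. For the upper bound, they
run median elimination in each group, strengthen its guarantee to cover every
$m'\le m$, and pass the survivors to a second algorithm. For the lower bound,
they compute the Lagrangian dual of a convex program and evaluate it at three
feasible points, the last of which calls for a chain of entropy comparisons.

The proof given here rests on one choice: arm $i$ is assigned the error
probability $\delta w_i$, where $w_i$ is the larger of $1/m$ and the arm's
share of the total variance. Any $m$ of these weights sum to at most $2$, so a
union bound over the true top $m$ arms is affordable, and a one-loop greedy
algorithm takes care of the other arms. The same weights define a prior on
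instances that yields the entire lower bound at once. The groups and the
entropy play no role in either argument. They enter only in an elementary
comparison of two formulas. The outside results we use are Hoeffding's
inequality and the standard change-of-measure inequality, both stated in
Section~\ref{sec:pre}.

\section{Related Works}

For equal variances, \citet{even2002} introduced median elimination for $m=1$,
and \citet{mannor2004} proved the matching lower bound. The corresponding
results for general $m$ are due to \citet{kaly2010} and \citet{kaly2012}.

The closest work is that of \citet{zhou2022}, whose proof is the only one we
know for unequal variances. Besides the theorem itself, we take from them the
hard instances and the disjointness inequality \eqref{eq:disjoint}. They also
use a prior of product form, supported on the large groups, for one of their
three terms. Our change is to cap and normalize its factors so that it covers
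all three. Such priors are known in survey sampling as rejective, or
conditional Poisson, designs \citep{hajek1964}. The level $\delta w_i$ is the
maximum of the variance-proportional level in Zhou and Tian's weighted naive
elimination and the level $\delta/m$ used by \citet{kaly2010}.

Our algorithm also has precedents. Geometrically shrinking tolerances go back
to median elimination. \citet{grossman2015} test a coin in phases of growing
length against a gradually relaxed threshold, so that it is unlikely to be
abandoned late. Our cost analysis uses the same principle. Tests with several
levels also underlie the streaming algorithms of \citet{assadi2020} and
\citet{jin2021}. Finally, \citet{li2023} showed that greedy sampling can be
order-optimal in the number of alternatives in ranking and selection.

\section{Preliminary}\label{sec:pre}

\textbf{System model:} Arm $i\in[n]$ produces independent rewards from a
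distribution $\nu_i$ with unknown mean $\mu_i$ and known variance proxy
$\sigma_i^2>0$. That is, $\Eb e^{s(X-\mu_i)}\le e^{s^2\sigma_i^2/2}$ for
$X\sim\nu_i$ and all real $s$. We write $\mu_{(m)}$ for the $m$-th largest
mean.

\medskip\noindent
\textbf{Worst-case sample complexity:} An algorithm samples adaptively, stops,
and returns a set $R$ of $m$ arms. Let $T_i$ be its number of pulls of arm $i$,
and let $T=\sum_iT_i$. It is \emph{valid} if, on every instance,
$\min_{i\in R}\mu_i\ge\mu_{(m)}-\epsilon$ with probability at least
$1-\delta$. The worst-case sample complexity $\SC$ is the infimum, over valid
algorithms, of the supremum of $\Eb[T]$ over instances with the given variance
proxies.

\medskip\noindent
\textbf{Weights:} Throughout, $n>2m$, $\epsilon>0$ and $0<\delta<0.1$. Put
\[
V=\sum_{i\in[n]}\sigma_i^2,\qquad p_i=\frac{\sigma_i^2}{V},\qquad
w_i=\max\Big\{p_i,\frac1m\Big\},\qquad \lambda_i=\ln\frac1{\delta w_i}.
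\]
Then $w_i\le1$ and $\lambda_i>2$, and $\sum_{i\in M}w_i\le2$ whenever $|M|=m$.

\medskip\noindent
\textbf{Two standard inequalities:} By Hoeffding's inequality, the average
$\hat\mu$ of $N$ rewards of arm $i$ satisfies, for $r>0$,
\begin{equation}\label{eq:hoeffding}
\Pb(|\hat\mu-\mu_i|\ge r)\le2e^{-Nr^2/(2\sigma_i^2)}.
\end{equation}
Next, let $\nu,\nu'$ be instances whose corresponding arms are mutually
absolutely continuous. Suppose the algorithm stops almost surely, and let
$\Ec$ be an event determined by the time it stops. Lemma~1 of
\citet{kaufmann2016} states that
$\sum_i\Eb_\nu[T_i]D(\nu_i\|\nu_i')\ge d(\Pb_\nu(\Ec),\Pb_{\nu'}(\Ec))$, where
$D$ is the Kullback--Leibler divergence and
$d(u,x)=u\ln\frac ux+(1-u)\ln\frac{1-u}{1-x}$. Since the binary entropy is at
most $\ln2$, this gives
\begin{equation}\label{eq:change}
\sum_{i\in[n]}\Eb_\nu[T_i]\,D(\nu_i\|\nu_i')
\ge\Pb_\nu(\Ec)\ln\frac1{\Pb_{\nu'}(\Ec)}-\ln2.
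\end{equation}

\section{Main Result: Worst-case Sample Complexity}\label{sec:main}

We recall the notation of \citet{zhou2022}. For $j\ge1$, let
\[
G_j=\Big\{i\in[n]:\ 2^{j-1}\le\sigma_i^2\big/\min_{h}\sigma_h^2<2^j\Big\}.
\]
Let $G^m$ be the union of the groups with more than $2m$ arms, and let $G^l$
be the union of the others. For a set $S$ of arms, write
$V_S=\sum_{i\in S}\sigma_i^2$ and
$\Ent(\sigma_S^2)=\sum_{i\in S}(\sigma_i^2/V_S)\ln(V_S/\sigma_i^2)$. The set
$G^r$ consists of $G^l$ together with $2m$ arms from each group in $G^m$,
chosen to maximize $\Ent(\sigma^2_{G^r})$. Define
\[
\Phi=\sum_{i\in[n]}\frac{\sigma_i^2}{\epsilon^2}\ln\frac1\delta
+\sum_{i\in G^m}\frac{\sigma_i^2}{\epsilon^2}\ln m
+\sum_{i\in G^l}\frac{\sigma_i^2}{\epsilon^2}\Ent(\sigma^2_{G^r}).
\]

\begin{theorem}[\citealp{zhou2022}]\label{thm:main}
For $n>2m$, $\epsilon>0$ and $0<\delta<0.1$, we have $\SC=\Theta(\Phi)$ up to
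the rounding of sample sizes. Precisely, there are universal constants
$c,C>0$ such that
\[
c\,\Phi\le\SC\le C\,\Phi+n .
\]
\end{theorem}

\noindent\emph{Remark.} Zhou and Tian prescribe real-valued numbers of pulls
and do not round them. Under that convention the ceilings in our algorithm are
dropped, the term $n$ disappears, and we obtain their statement exactly. With
integer pulls the term is necessary: Theorem~\ref{thm:lower} shows that
$\SC\ge0.4n$, while $\Phi\to0$ as $\epsilon\to\infty$. In that case the exact
order is $\Theta(\Phi+n)$.

\medskip
We work throughout with the simpler quantity
\[
\Psi=\sum_{i\in[n]}\frac{\sigma_i^2\lambda_i}{\epsilon^2}
=\sum_{i\in[n]}\frac{\sigma_i^2}{\epsilon^2}
\ln\frac{\min\{m,\,V/\sigma_i^2\}}{\delta}.
\]

\begin{lemma}\label{lem:compare}
$\Phi/6\le\Psi\le7\Phi$.
\end{lemma}

The two extreme regimes can be read off from $\Psi$.
\begin{itemize}
\item If the variances are equal, every minimum equals $m$, and
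$\Psi=V\epsilon^{-2}\ln(m/\delta)$.
\item If $\sigma_i^2=2^{-i}$, then $\sum_ip_i\ln(1/p_i)=O(1)$, and
$\Psi=\Theta(V\epsilon^{-2}\ln(1/\delta))$ for every $m$.
\end{itemize}
Theorems~\ref{thm:upper} and~\ref{thm:lower} below give
$\Psi/192\le\SC\le896\Psi+n$. Together with Lemma~\ref{lem:compare}, this
proves Theorem~\ref{thm:main}. The paper's three lemmas are proved in the
appendix, and no constant has been optimized.

\section{Algorithm}\label{sec:alg}

\subsection{Scores That Rise with the Sample Size}

Define an initial sample size for each arm, and a common quota, by
\[
t_i=\frac{128\,\sigma_i^2\lambda_i}{\epsilon^2},\qquad
B=\frac{128\,V}{m\epsilon^2}.
\]
Regard each arm's reward sequence as drawn in advance. For a \emph{level}
$\ell=0,1,2,\ldots$, let $\hat\mu_{i,\ell}$ be the average of the first
$\lceil8^\ell t_i\rceil$ rewards of arm $i$, and define the \emph{score}
$L_{i,\ell}=\hat\mu_{i,\ell}-\frac34\epsilon2^{-\ell}$. Call the pair
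$(i,\ell)$ \emph{accurate} if
$|\hat\mu_{i,\ell}-\mu_i|<\frac14\epsilon2^{-\ell}$, or equivalently if
\begin{equation}\label{eq:window}
\mu_i-\epsilon2^{-\ell}<L_{i,\ell}<\mu_i-\epsilon2^{-\ell-1}.
\end{equation}
These intervals lie in $(\mu_i-\epsilon,\mu_i)$, and each lies to the right of
the previous one. Accurate scores of an arm therefore increase strictly with
the level, whatever its mean. Hoeffding's inequality gives the following
estimate.

\begin{lemma}\label{lem:accurate}
For every arm $i$ and level $\ell$,
\[
\Pb\big((i,\ell)\text{ is not accurate}\big)
\le\frac{\delta w_i}{8\cdot16^\ell\lambda_i}
\le\frac{\delta w_i}{16^{\ell+1}}.
\]
\end{lemma}

\subsection{The Greedy Algorithm}

Algorithm~\ref{alg:greedy} always works on the arm with the highest score.
Further sampling should only raise that score, so an arm that takes the lead
normally keeps it until it is accepted. Few samples are therefore spent on
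arms that are not returned.

\begin{algorithm}[h]
\caption{\textsf{GreedyLCB}$(\epsilon,\delta,m,[n],\sigma^2_{1:n})$}
\label{alg:greedy}
\begin{algorithmic}
\STATE Set $R=\emptyset$. For each $i\in[n]$, set $\ell_i=0$ and pull arm $i$
$\lceil t_i\rceil$ times.
\WHILE{$|R|<m$}
\STATE Choose $i\notin R$ with the largest $L_{i,\ell_i}$, breaking ties by
index.
\IF{$8^{\ell_i}t_i\ge B$}
\STATE \emph{Accept} $i$: add it to $R$.
\ELSE
\STATE \emph{Promote} $i$: increase $\ell_i$ by one, and bring its number of
pulls up to $\lceil8^{\ell_i}t_i\rceil$.
\ENDIF
\ENDWHILE
\STATE \textbf{Return:} $R$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:greedy} is valid, and $\Eb[T]\le896\Psi+n$ on every
instance.
\end{theorem}

\begin{proof}
Let $k_i$ be the least $\ell\ge0$ with $8^\ell t_i\ge B$. Arm $i$ never goes
beyond level $k_i$ and can be accepted only at that level. In particular, the
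algorithm stops.

\medskip\noindent\textbf{Accuracy analysis.}
Fix a set $M^*$ of $m$ arms with the largest means. The inequality
$8^{k_i}t_i\ge B$ says that $8^{k_i}\lambda_ip_i\ge1/m$. Since also
$8^{k_i}\lambda_ip_i\ge p_i$, we have $w_i\le8^{k_i}\lambda_ip_i$. By
Lemma~\ref{lem:accurate}, the pairs $(j,k_j)$ with $j\in[n]$ and the pairs
$(i,\ell)$ with $i\in M^*$, $\ell\ge0$, are all accurate, except with
probability at most
\[
\sum_{j\in[n]}\frac{\delta p_j}{8}
+\sum_{i\in M^*}\sum_{\ell\ge0}\frac{\delta w_i}{16^{\ell+1}}
\le\frac\delta8+\frac{2\delta}{15}<\delta .
\]
Suppose they are all accurate. Just before an arm $j$ is accepted we have
$|R|<m$, so some $i\in M^*$, possibly $j$ itself, lies outside $R$. By
\eqref{eq:window} and the greedy choice,
\[
\mu_j>L_{j,k_j}\ge L_{i,\ell_i}>\mu_i-\epsilon\ge\mu_{(m)}-\epsilon .
\]

\medskip\noindent\textbf{Stopping time analysis.}
Now let $R$ and $\ell_i$ denote the final values, so that
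$T\le n+\sum_i8^{\ell_i}t_i$. This is the only place where rounding costs
anything. By the minimality of $k_i$, each of the $m$ accepted arms has
$8^{\ell_i}t_i\le t_i+8B$.

Suppose instead that $i\notin R$ and $\ell_i=\ell\ge1$. Then $(i,\ell-1)$ and
$(i,\ell)$ are not both accurate. Otherwise, by \eqref{eq:window}, the last
promotion of $i$ would have strictly increased a score that was already
maximal, and the next iteration would have accepted or promoted $i$. Thus
Lemma~\ref{lem:accurate} gives
\[
\Pb(i\notin R,\ \ell_i=\ell)\le\delta\,(16^{-\ell}+16^{-\ell-1})\le16^{-\ell}.
\]
The bound $16^{-\ell}$ holds trivially for $\ell=0$ as well. Hence
\[
\Eb[T]\le n+\sum_it_i+8mB+\sum_it_i\sum_{\ell\ge0}\frac{8^\ell}{16^\ell}
= n+3\sum_it_i+8mB .
\]
Finally, $\sum_it_i=128\Psi$, and $mB\le64\Psi$ because every $\lambda_i>2$.
\end{proof}

\section{The Lower Bound}\label{sec:low}

\begin{theorem}\label{thm:lower}
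For every valid algorithm, there is a Gaussian instance with variances
$\sigma^2_{1:n}$ on which $\Eb[T]\ge\max\{\Psi/192,\ 0.4n\}$.
\end{theorem}

\subsection{A Product Prior}

We will give high means to a random set $F$ of $m-1$ arms, and charge the
algorithm for checking that no further arm is high. The next lemma supplies
the two properties we need from the law of $F$.

\begin{lemma}\label{lem:prior}
Let $J$ be a finite set, and let $a_i\in(0,1]$, $i\in J$, have sum $2m$. Write
$a(S)=\prod_{i\in S}a_i$. Let $F$ and $M$ range over the subsets of $J$ of
sizes $m-1$ and $m$, respectively, and put $Z=\sum_Fa(F)$. Then
\[
\sum_Ma(M)\le2Z,\qquad\text{and}\qquad
\sum_{F:\,i\notin F}a(F)\ge\frac Z2\quad\text{for every }i\in J.
\]
\end{lemma}

\subsection{Averaging over the Prior}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $\Eb[T]$ is finite on every Gaussian instance. Relabel the
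arms so that arm $n$ minimizes $p_i(\lambda_i+6)$, and let $J=[n-1]$. As
$n\ge3$,
\begin{equation}\label{eq:pivot}
\sum_{i\in J}p_i(\lambda_i+6)\ge\frac23\sum_{i\in[n]}p_i(\lambda_i+6)
=\frac{2\epsilon^2\Psi}{3V}+4 .
\end{equation}
The numbers $p_i/w_i=\min\{1,mp_i\}$ sum to at most $m$, and $|J|\ge2m$. We
can therefore choose $a_i\in[p_i/w_i,1]$ with $\sum_{i\in J}a_i=2m$. We use
the notation of Lemma~\ref{lem:prior} for these numbers.

\medskip\noindent\textbf{Instances.}
For $S\subset J$, let $\Pb_S$ and $\Eb_S$ refer to the Gaussian instance with
mean $2\epsilon$ on $S$, mean $-2\epsilon$ on $J\setminus S$, and mean $0$ on
arm $n$. The only correct answer is $F\cup\{n\}$ under $\Pb_F$, and $M$ under
$\Pb_M$. For $i\in M$, let
$x_{M,i}=\Pb_M\big(R=(M\setminus\{i\})\cup\{n\}\big)$. These are the
probabilities of distinct wrong answers, so
\begin{equation}\label{eq:disjoint}
\sum_{i\in M}x_{M,i}\le\delta .
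\end{equation}

\medskip\noindent\textbf{One arm.}
Fix $F$ and $i\in J\setminus F$, and put $M=F\cup\{i\}$ and $x=x_{M,i}<0.1$.
The instances $\Pb_F$ and $\Pb_M$ differ only at arm $i$, where the divergence
is $8\epsilon^2/\sigma_i^2$. Applying \eqref{eq:change} to the event
$\{R=F\cup\{n\}\}$ shows that $x>0$ and
\[
\frac{8\epsilon^2}{\sigma_i^2}\Eb_F[T_i]
\ge0.9\ln\frac1x-\ln2\ge\frac12\ln\frac1x .
\]
Now $\ln\frac1x=\lambda_i-\ln\frac{x}{\delta w_i}\ge\lambda_i-\frac{x}{\delta
w_i}$ and $3\ln\frac1x\ge6$, so
$4\ln\frac1x\ge\lambda_i+6-\frac{x}{\delta w_i}$. Multiplying the last display
by $8p_i$ and using $p_i/w_i\le a_i$, we obtain
\begin{equation}\label{eq:onearm}
\frac{64\epsilon^2}{V}\Eb_F[T_i]
\ge p_i(\lambda_i+6)-a_i\frac{x_{M,i}}{\delta}.
\end{equation}

\medskip\noindent\textbf{Averaging.}
Sum \eqref{eq:onearm} over $i\in J\setminus F$, and average over $F$ with
probabilities $a(F)/Z$. Since $a(F)a_i=a(M)$,
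\begin{align*}
\frac{64\epsilon^2}{V}\max_F\Eb_F[T]
&\ge\sum_{i\in J}p_i(\lambda_i+6)\sum_{F:\,i\notin F}\frac{a(F)}Z
-\sum_M\frac{a(M)}Z\sum_{i\in M}\frac{x_{M,i}}\delta\\
&\ge\frac12\Big(\frac{2\epsilon^2\Psi}{3V}+4\Big)-2
=\frac{\epsilon^2\Psi}{3V},
\end{align*}
by Lemma~\ref{lem:prior}, \eqref{eq:pivot} and \eqref{eq:disjoint}. Thus
$\Eb_F[T]\ge\Psi/192$ for some $F$.

It remains to prove the bound $0.4n$, which matters only for rounding. For any
$F$ and $i\in J\setminus F$, the event $\{T_i=0,\ R=F\cup\{n\}\}$ has the same
probability under $\Pb_F$ and $\Pb_{F\cup\{i\}}$. That probability is at most
$\delta$, so $\Pb_F(T_i\ge1)\ge1-2\delta$. Hence
$\Eb_F[T]\ge0.8(n-m)\ge0.4n$.
\end{proof}

\section{Conclusion}

The characterization of Zhou and Tian has a per-arm reading: up to constants
and rounding, arm $i$ contributes $\sigma_i^2\epsilon^{-2}\ln(1/(\delta w_i))$
to the worst-case sample complexity. In this form, one greedy loop gives the
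upper bound and one prior gives the lower bound. Our upper bound holds in
expectation, as the definition of $\SC$ requires. We do not claim it for every
realization of the rewards.

\appendix

\section{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Write $H=\Ent(\sigma^2_{G^r})$, and $q_i=\sigma_i^2/V_{G^r}$ for $i\in G^r$.
We first show that
\begin{equation}\label{eq:truncate}
H\le2\sum_{i\in G^r}q_i\ln\min\{m,1/q_i\}+10 .
\end{equation}
If $q_i\ge m^{-2}$, then $\ln(1/q_i)\le2\ln\min\{m,1/q_i\}$. If there are arms
with $q_i<m^{-2}$, let $G_j$ be the highest group containing one. For each
$d\ge0$, the set $G^r\cap G_{j-d}$ has at most $2m$ arms, each with
$q_i<2^{1-d}m^{-2}$. Since $q\ln(1/q)\le\sqrt q$, the arms with $q_i<m^{-2}$
contribute at most $2\sum_{d\ge0}2^{(1-d)/2}<10$ to $H$. This proves
\eqref{eq:truncate}.

Now write $\epsilon^2\Psi=V\ln\frac1\delta+U$ and
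$\epsilon^2\Phi=V\ln\frac1\delta+W$, where
\[
U=\sum_{i\in[n]}\sigma_i^2\ln\min\{m,V/\sigma_i^2\},\qquad
W=V_{G^m}\ln m+V_{G^l}H .
\]
The group of an arm $i\in G^m$ has more than $2m$ arms, each of variance above
$\sigma_i^2/2$. Hence $V/\sigma_i^2>m$, and the arms of $G^m$ contribute
exactly $V_{G^m}\ln m$ to $U$. Also, \eqref{eq:truncate} and
$1/q_i\le V/\sigma_i^2$ give $V_{G^l}H\le V_{G^r}H\le2U+10V$. Therefore
\[
W\le3U+10V .
\]
Conversely, \eqref{eq:truncate} gives $H\le2\ln m+10$. Using $G^l\subset G^r$
and $V_{G^r}\le V_{G^l}+V_{G^m}$, we obtain
\begin{align*}
U&\le V_{G^m}\ln m+\sum_{i\in G^r}\sigma_i^2\ln\frac V{\sigma_i^2}
=V_{G^m}\ln m+V_{G^r}H+V_{G^r}\ln\frac V{V_{G^r}}\\
&\le V_{G^m}\ln m+V_{G^l}H+V_{G^m}(2\ln m+10)+V\ \le\ 3W+11V .
\end{align*}
Since $V\le\frac12V\ln\frac1\delta$, these two bounds give $\Phi\le6\Psi$ and
$\Psi\le7\Phi$.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}

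\begin{proof}[Proof of Lemma~\ref{lem:accurate}]
Put $y=2^\ell\lambda_i$. By \eqref{eq:hoeffding} with $N\ge8^\ell t_i$ and
$r=\frac14\epsilon2^{-\ell}$, the probability is at most $2e^{-4y}$. Since
$e^{3y}\ge(3y)^4/24\ge2y^4$,
\[
2e^{-4y}\le\frac{e^{-y}}{y^4}\le\frac{\delta w_i}{16^\ell\lambda_i^4}.
\]
Both claims follow from $\lambda_i>2$.
\end{proof}

\section{Proofs for Section~\ref{sec:low}}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
For $K\subset J$, let $Z_s(K)$ be the sum of $a(S)$ over the $s$-element
subsets $S$ of $K$. Counting each subset once for each of its elements gives,
for $s\ge1$,
\[
s\,Z_s(K)=\sum_{S\subset K,\ |S|=s-1}a(S)\sum_{j\in K\setminus S}a_j .
\]
For $K=J$ and $s=m$, the inner sum is at most $2m$. This proves the first
claim.

The second claim is trivial for $m=1$. For $m\ge2$, take $K=J\setminus\{i\}$
and $s=m-1$. The inner sum omits $m-1$ elements of $J$, so it is at least
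$m+1$. Hence $Z_{m-1}(K)\ge Z_{m-2}(K)$, and
\[
Z=Z_{m-1}(K)+a_iZ_{m-2}(K)\le2Z_{m-1}(K)=2\sum_{F:\,i\notin F}a(F).\qedhere
\]
\end{proof}

\end{document}
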